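# A SHORT PROOF OF THE REFINED EULER-LAGRANGE CONDITIONS FOR NONCONVEX LIPSCHITZ DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Mordukhovich's refined Euler-Lagrange conditions for the Bolza problem with a differential inclusion and endpoint constraints. The velocity sets are closed and depend on the state in a Lipschitz way, uniformly in time. The integrand is Lipschitz, and the data are measurable in time. Ekeland's principle is applied once, to the Hilbert norm of a single affine residual, and the normalized residual is the adjoint arc. No auxiliary Bolza problem, exact penalty, discretization, or relaxation is needed. The argument works for every $W^{1,1}$-local minimum. It also gives the Weierstrass condition and the corresponding results for semicontinuous endpoint data and for boundary trajectories.

**Key words.** differential inclusions, Euler-Lagrange conditions, limiting normal cone, Ekeland's principle

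**Mathematics Subject Classification.** 49K21, 49J52, 49J53

## 1. Introduction

Let $T=[a,b]$. We study the following problem (P): minimize

$$J[x]:=\varphi_0(x(a),x(b))+\int_a^b f(x(t),\dot x(t),t)\,dt \tag{1.1}$$

among the absolutely continuous arcs $x:T\to\mathbf R^n$ that satisfy

$$\dot x(t)\in F(x(t),t)\quad\text{a.e.},\tag{1.2}$$

and whose endpoint pair $y=(x(a),x(b))$ satisfies

$$y\in\Omega,\qquad \varphi_i(y)\le0\ \ (1\le i\le q),\qquad \varphi_i(y)=0\ \ (q<i\le m).\tag{1.3}$$

The sets $F(x,t)$ need not be convex.

The main theorem of Mordukhovich [14, Theorem 6.1] assumes Lipschitz data, bounded velocities, and some continuity in $t$. It applies to an arc $\bar x$, with endpoint pair $\bar y$, that is locally optimal for both (P) and its convexification, with the same cost. It provides a vector $\lambda=(\lambda_0,\dots,\lambda_m)$ and an arc $p$, not both zero, such that

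$$\lambda_i\ge0\ \ (0\le i\le q),\qquad \lambda_i\varphi_i(\bar y)=0\ \ (1\le i\le q),\tag{1.4}$$

$$(p(a),-p(b))\in\partial\Big(\sum_{i=0}^m\lambda_i\varphi_i\Big)(\bar y)+N(\bar y;\Omega),\tag{1.5}$$

$$\dot p(t)\in\operatorname{co}\{\xi\mid(\xi,p(t))\in\lambda_0\partial f(\bar x(t),\dot{\bar x}(t),t)+N((\bar x(t),\dot{\bar x}(t));\operatorname{gph}F(\cdot,t))\}\quad\text{a.e.}\tag{1.6}$$

Here $N$ and $\partial$ are the limiting normal cone and subdifferential. The proof constructs strongly convergent discrete approximations. A second approximation, which relies on an exact penalty lemma from [12], removes the relaxation hypothesis for strong minima when $f=0$ [14, Theorem 7.1].

Ioffe [7] and Vinter and Zheng [18] later obtained the Euler-Lagrange and Weierstrass conditions together, without relaxation; see also [17, Chapter 7]. Clarke [5] weakened the hypotheses further, and Ioffe [8, 10] found shorter proofs. These works allow weaker Lipschitz conditions than we do. Their proofs have two stages, even under our hypotheses. One stage is a theorem on necessary conditions for a nonsmooth Bolza problem without a differential inclusion, such as that of Ioffe and Rockafellar [11]. The other reduces (P) to one such problem, or a sequence of them, by penalizing the inclusion; see the account in [9, Section 8.2.4]. Each stage has its own variational argument and its own passage to the limit.

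The proof below has one stage. We let $(u(t),v(t))$ range freely over the graph of $F(\cdot,t)$, without requiring $\dot u=v$. The defect in this equation, the defects at the endpoints, and the distance to an unattainable cost form one vector in a Hilbert space. Three facts then do the work.

1. By optimality, this vector is nonzero at the point supplied by Ekeland's principle. Divided by its norm, it is the triple $(\dot p,p(b),\lambda)$.
2. One integration by parts turns Ekeland's inequality into approximate forms of all the necessary conditions.
3. The resulting pointwise inequality bounds $|\dot p|$ in terms of $|p|$ and $|\lambda|$. Hence the normalization survives in the limit.

Several ingredients are borrowed. Separating the state from the velocity with a quadratic penalty is Clarke's decoupling idea [4], also used in [18, 5]; these are the closest predecessors. Reading multipliers from a nonvanishing Euclidean distance is the method of metric approximations and of the Kruger-Mordukhovich extremal principle; see [14, Section 7] and [15, Chapter 2]. The use of Ekeland's principle with an unattainable target goes back to Clarke [3]. Trajectories are also viewed as the selections of the graph that obey a linear constraint in [1], where the two constraints are linked by Filippov's theorem. Our contribution is to put the dynamic defect under the same norm as the other defects and to obtain nontriviality from fact 3. This removes both the auxiliary Bolza theorem and the reduction to it. We claim novelty only for the proof.

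Section 2 gives the hypotheses and checks them in the setting of [14]. Section 3 lists the three textbook results we use and proves two finite dimensional lemmas. Section 4 contains the whole variational argument. Sections 5 and 6 apply it to (P) and to boundary trajectories.

Throughout, $B$ is the closed unit ball. The function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere. Measurability on $T\times\mathbf R^j$ refers to the product of the Lebesgue and Borel $\sigma$-algebras, after discarding a null set of times if necessary.

## 2. Local Minima and Standing Hypotheses

**2.1. DEFINITION.** A feasible arc $\bar x$ with finite cost is a *$W^{1,1}$-local minimum* for (P) if $J[\bar x]\le J[x]$ for all feasible $x$ with $|x(a)-\bar x(a)|+\int_a^b|\dot x-\dot{\bar x}|\,dt$ sufficiently small.

For some $\rho>0$ put

$$B_t:=\bar x(t)+\rho B,\qquad S(t):=\{(x,v)\mid x\in B_t,\ v\in F(x,t)\}.$$

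We assume the following, with constants $l_F,l_f$ independent of $t$.

**(A1)** For $x,x'\in B_t$, the set $F(x,t)$ is closed and $F(x,t)\subset F(x',t)+l_F|x-x'|B$. The set $\Sigma:=\{(t,x,v)\mid(x,v)\in S(t)\}$ is measurable.

**(A2)** The function $f(\cdot,\cdot,t)$ is $l_f$-Lipschitz on $S(t)$, and $f$ is measurable on $\Sigma$.

**(A3)** Near $\bar y$, the set $\Omega$ is closed, $\varphi_0,\dots,\varphi_q$ are lower semicontinuous, and $\varphi_{q+1},\dots,\varphi_m$ are continuous.

By (A1), each $S(t)$ is closed.

We now recall the setting of [14, Theorem 6.1]. On an open set $U\supset\bar x(T)$, the multifunction $F$ is closed-valued, bounded by a constant $m_F$, and $l_F$-Lipschitz in $x$. The function $f$ is bounded on $U\times m_FB\times T$. Both $F$ and $f$ are continuous in $t$ at almost every $t$, uniformly in the other variables. For some $\eta>0$, the function $f(\cdot,\cdot,t)$ is $l_f$-Lipschitz on

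$$D(t):=\{(x,v)\mid x\in U,\ v\in F(x,t')\text{ for some }t'\in(t-\eta,t]\cap T\}.$$

The $\varphi_i$ are Lipschitz and $\Omega$ is closed near $\bar y$. Two further hypotheses, (H6) and (H7), concern the dependence of $\partial f$ and $N$ on $t$; we do not need them.

The arc $\bar x$ in that theorem is an *intermediate relaxed local minimum*. This means that it is feasible for (P), that it locally minimizes the convexified cost $\hat J\le J$ subject to (1.3) in some space $W^{1,\sigma}$ with $1\le\sigma<\infty$, and that $\hat J[\bar x]=J[\bar x]$.

**2.2. PROPOSITION.** *In the setting just recalled, (A1)–(A3) hold and $\bar x$ is a $W^{1,1}$-local minimum.*

*Proof.* For trajectories in $U$ we have $\int|\dot x-\dot{\bar x}|^\sigma\le(2m_F)^{\sigma-1}\int|\dot x-\dot{\bar x}|$. So $J[\bar x]=\hat J[\bar x]\le\hat J[x]\le J[x]$ for feasible $x$ near $\bar x$ in $W^{1,1}$.

Choose $\rho$ with $B_t\subset U$ for all $t$. Only measurability remains to be checked. The function $\operatorname{dist}(v,F(x,t))$ is continuous in $(x,v)$ and measurable in $t$, so $\Sigma$ is measurable. Let $\tau_j(t)$ be the first point $\ge t$ in the uniform grid of mesh $(b-a)/j<\eta$. Since $S(t)\subset D(\tau_j(t))$, the function $f(x,v,\tau_j(t))$ is continuous on the part of $\Sigma$ over each grid cell. For almost every $t$ these functions converge to $f$ on $S(t)$. Hence $f$ is measurable on $\Sigma$. $\square$

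## 3. Tools from Nonsmooth Analysis

Let $S$ be closed and $\bar z\in S$. As in [14], the *normal cone* $N(\bar z;S)$ consists of all limits of vectors $\beta_k(z_k-z_k')$, where $\beta_k\ge0$, $z_k\to\bar z$, and $z'_k$ is a nearest point to $z_k$ in $S$. It depends only on the part of $S$ near $\bar z$. The *subdifferential* of a lower semicontinuous function $h$ is

$$\partial h(\bar z):=\{\xi\mid(\xi,-1)\in N((\bar z,h(\bar z));\operatorname{epi}h)\}.$$

Apart from elementary real analysis, we use three published results.

*Ekeland's principle* [6]. Let $\Phi\ge0$ be continuous on a complete metric space, and let $\Phi(w^0)\le\varepsilon^2$ with $\varepsilon>0$. Then some $w^*$ within distance $\varepsilon$ of $w^0$ minimizes $\Phi+\varepsilon\operatorname{dist}(\cdot,w^*)$.

*Measurable selection* [2, Theorems III.22 and III.23]. If $\Delta\subset T\times\mathbf R^j$ is measurable, its projection on $T$ is Lebesgue measurable. On that projection there is a measurable function $z$ with $(t,z(t))\in\Delta$ a.e.

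*Sum rule* [16, Exercise 10.10]. If $h:\mathbf R^j\to\mathbf R$ is Lipschitz near a point $\bar z$ of a closed set $S$, then $\partial h(\bar z)\ne\emptyset$ and $\partial(h+\delta_S)(\bar z)\subset\partial h(\bar z)+N(\bar z;S)$.

The sum rule serves only to rewrite our conclusions in the form used in [14].

Call $\zeta$ an *$\varepsilon$-normal* to $S$ at $z\in S$ if

$$\langle\zeta,z'-z\rangle\le\varepsilon|z'-z|+o(|z'-z|)\quad\text{as }z'\to z\text{ in }S.$$

The next two lemmas are standard (cf. [15, Chapter 1]). We include their proofs.

**3.1. LEMMA.** *Let $S$ be closed. Every element of $N(\bar z;S)$ is a limit of $0$-normals at points tending to $\bar z$. Conversely, if $\zeta_k$ is an $\varepsilon_k$-normal at $z_k$ and $(z_k,\zeta_k,\varepsilon_k)\to(\bar z,\zeta,0)$, then $\zeta\in N(\bar z;S)$.*

*Proof.* If $z'$ is nearest to $z$ in $S$, then $2\langle z-z',y-z'\rangle\le|y-z'|^2$ for all $y\in S$. Thus the nonnegative multiples of $z-z'$ are $0$-normals at $z'$, which gives the first claim.

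For the second, fix $k$ and let $y_s$ be nearest to $z_k+s\zeta_k$ in $S$, where $s>0$. Comparison with $z_k$ gives $|y_s-z_k|^2\le2s\langle\zeta_k,y_s-z_k\rangle$. Hence $y_s\to z_k$ as $s\downarrow0$, and then $\limsup|y_s-z_k|/s\le2\varepsilon_k$. For some $s<1/k$, the vector $(z_k+s\zeta_k-y_s)/s$ is therefore within $2\varepsilon_k+1/k$ of $\zeta_k$. Now let $k\to\infty$. $\square$

**3.2. LEMMA.** *Let $S$ and $K\subset\mathbf R^d$ be closed, let $\psi:S\to\mathbf R^d$ be $L$-Lipschitz, and put $E:=\{(y,\nu)\mid y\in S,\ \nu-\psi(y)\in K\}$. Then*

$$(\xi,-\lambda)\in N((\bar y,\bar\nu);E)\quad\Longrightarrow\quad\xi\in\partial(\langle\lambda,\psi\rangle+\delta_S)(\bar y).$$

*Proof.* Take $0$-normals $(\xi_k,-\lambda_k)\to(\xi,-\lambda)$ to $E$ at points $(y_k,\nu_k)\to(\bar y,\bar\nu)$. Test them on the points $(y,\nu_k+\psi(y)-\psi(y_k))\in E$, $y\in S$. This gives

$$\langle\xi_k,y-y_k\rangle-\langle\lambda,\psi(y)-\psi(y_k)\rangle\le L|\lambda_k-\lambda|\,|y-y_k|+o(|y-y_k|).$$

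So, with $h:=\langle\lambda,\psi\rangle+\delta_S$, the vector $(\xi_k,-1)$ is an $L|\lambda_k-\lambda|$-normal to $\operatorname{epi}h$ at $(y_k,h(y_k))$. Apply Lemma 3.1. $\square$

## 4. Necessary Conditions for Extremal Processes

Fix an arc $\bar x$ and the balls $B_t=\bar x(t)+\rho B$. Let

$$E\subset\mathbf R^n\times\mathbf R^n\times\mathbf R^d,\qquad G(t)\subset B_t\times\mathbf R^n\times\mathbf R^d$$

be closed sets, with $\{(t,z)\mid z\in G(t)\}$ measurable. Assume that there is a constant $\ell$ with the following property.

**(L)** For $(u,v,r)\in G(t)$ and $u'\in B_t$, there is $(u',v',r')\in G(t)$ with $|(v',r')-(v,r)|\le\ell|u'-u|$.

Consider pairs $w=(z,e)$, where $z=(u,v,r)\in L^1(T;\mathbf R^{2n+d})$ and $e=(y_0,y_1,\nu)\in\mathbf R^{2n+d}$. Put

$$\|w\|:=\int_a^b|z|\,dt+|e|,\qquad x_w(t):=y_0+\int_a^tv\,ds,\qquad c(w):=\nu+\int_a^br\,dt.$$

The set

$$W:=\{w\mid z(t)\in G(t)\text{ a.e.},\ e\in E\}$$

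is closed in this norm, hence complete. A *process* is an element $w\in W$ with $u=x_w$ and $y_1=x_w(b)$.

**4.1. DEFINITION.** A process $\bar w$ is *extremal* if there are processes $\bar w_k\to\bar w$, positive numbers $\varepsilon_k\to0$, and vectors $c_k$ such that $|c_k-c(\bar w_k)|\le\varepsilon_k^2$ and no process $w$ with $\|w-\bar w_k\|\le\varepsilon_k$ has $c(w)=c_k$.

This is a form of approximate stationarity in the sense of Kruger [13]. It holds with $\bar w_k=\bar w$ whenever $c(\bar w)$ is a boundary point of the set of values of $c$ on processes.

**4.2. THEOREM.** *Let $E$ and $G$ be as above, and let $\bar w=(\bar z,\bar e)$ be an extremal process with $\bar z=(\bar x,\dot{\bar x},\bar r)$. Then there are $\lambda\in\mathbf R^d$ and a Lipschitz arc $p$ such that $(\lambda,p(b))\ne0$,*

$$(p(a),-p(b),-\lambda)\in N(\bar e;E),\tag{4.1}$$

*and, for almost every $t$,*

$$\dot p(t)\in\operatorname{co}\{\xi\mid(\xi,p(t),-\lambda)\in N(\bar z(t);G(t))\},\tag{4.2}$$

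$$\langle p(t),v-\dot{\bar x}(t)\rangle\le\langle\lambda,r-\bar r(t)\rangle\quad\text{whenever }(\bar x(t),v,r)\in G(t).\tag{4.3}$$

*Proof. Step 1: the residual.* Let $H$ be the Hilbert space $L^2(T;\mathbf R^n)\times\mathbf R^n\times\mathbf R^d$. On pairs $w$ with $u\in L^2$, define the linear map

$$\mathcal Aw:=(x_w-u,\ y_1-x_w(b),\ c(w))\in H.$$

Since $|x_w(t)|$, $|y_1|$, and $|c(w)|$ are at most $\|w\|$, we have

$$\tfrac12\|\mathcal Aw\|_H^2\le\int_a^b|u|^2dt+C\|w\|^2,\qquad C:=b-a+3.\tag{4.4}$$

For $w,w'\in W$ we also have $\int|u-u'|^2\le2\rho\|w-w'\|$. Therefore

$$\Phi_k(w):=\|\mathcal Aw-(0,0,c_k)\|_H$$

is continuous on $W$, and $\Phi_k(\bar w_k)\le\varepsilon_k^2$. Ekeland's principle gives $w_k=(z_k,e_k)\in W$ with $\|w_k-\bar w_k\|\le\varepsilon_k$ and

$$\alpha_k:=\Phi_k(w_k)\le\Phi_k(w)+\varepsilon_k\|w-w_k\|\quad\text{for all }w\in W.\tag{4.5}$$

Here $\alpha_k>0$, since otherwise $w_k$ would be a process with $c(w_k)=c_k$. Define an arc $p_k$ and a vector $\lambda_k$ by

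$$(\dot p_k,\ p_k(b),\ \lambda_k):=\big(\mathcal Aw_k-(0,0,c_k)\big)/\alpha_k.$$

Writing $z_k=(u_k,v_k,r_k)$ and $x_k=x_{w_k}$, we get

$$\dot p_k=\frac{x_k-u_k}{\alpha_k},\qquad\int_a^b|\dot p_k|^2dt+|p_k(b)|^2+|\lambda_k|^2=1.\tag{4.6}$$

*Step 2: approximate normals.* Put

$$\zeta_k(t):=(\dot p_k(t),p_k(t),-\lambda_k),\qquad\omega_k:=(p_k(a),-p_k(b),-\lambda_k).$$

Integrating $\langle\dot p_k,x_w\rangle$ by parts, we obtain

$$\langle(\dot p_k,p_k(b),\lambda_k),\mathcal Aw\rangle_H=-\int_a^b\langle\zeta_k,z\rangle dt-\langle\omega_k,e\rangle.$$

For $R\ne0$ and $h$ in $H$,

$$\|R+h\|_H\le\frac{\|R\|_H^2+\|R+h\|_H^2}{2\|R\|_H}=\|R\|_H+\frac{\langle R,h\rangle_H}{\|R\|_H}+\frac{\|h\|_H^2}{2\|R\|_H}.$$

Take $R=\mathcal Aw_k-(0,0,c_k)$ and $h=\mathcal A(w-w_k)$. Then (4.4) and (4.5) yield, for all $w\in W$,

$$\int_a^b\langle\zeta_k,z-z_k\rangle dt+\langle\omega_k,e-e_k\rangle\le\varepsilon_k\|w-w_k\|+\frac1{\alpha_k}\int_a^b|u-u_k|^2dt+\frac C{\alpha_k}\|w-w_k\|^2.\tag{4.7}$$

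The choice $z=z_k$ shows that $\omega_k$ is an $\varepsilon_k$-normal to $E$ at $e_k$.

We claim that, for almost every $t$,

$$\langle\zeta_k(t),z-z_k(t)\rangle\le\varepsilon_k|z-z_k(t)|+\frac{|u-u_k(t)|^2}{\alpha_k}\quad\text{for all }z=(u,v,r)\in G(t).\tag{4.8}$$

The pairs $(t,z)$ with $z\in G(t)$ that violate this inequality form a measurable set. Suppose its projection has positive measure, and choose a measurable selection $z(t)$. For some $\beta>0$ there is a set $T'$ of positive measure on which the violation is at least $\beta$ and $|z(t)-z_k(t)|\le1/\beta$. Replace $z_k$ by $z$ on a subset of $T'$ of measure $\tau>0$, and keep $e=e_k$. Then (4.7) gives $\beta\tau\le C\tau^2/(\alpha_k\beta^2)$, which is false for small $\tau$. This proves (4.8). In particular, $\zeta_k(t)$ is an $\varepsilon_k$-normal to $G(t)$ at $z_k(t)$.

*Step 3: a bound for $\dot p_k$.* Since $w_k\to\bar w$, for large $k$ we have $x_k(t)\in B_t$ for all $t$. Let $0<s\le\alpha_k$. By (4.6), the point $u:=u_k(t)+s\dot p_k(t)$ lies between $u_k(t)$ and $x_k(t)$, hence in $B_t$. By (L), there is $(u,v,r)\in G(t)$ with $|(v,r)-(v_k(t),r_k(t))|\le\ell s|\dot p_k(t)|$. Inserting it in (4.8) and omitting $t$, we get

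$$s|\dot p_k|^2-\ell s|\dot p_k|\,(|p_k|+|\lambda_k|)\le\varepsilon_k(1+\ell)s|\dot p_k|+s^2|\dot p_k|^2/\alpha_k.$$

Divide by $s$ and let $s\downarrow0$. It follows that

$$|\dot p_k(t)|\le\ell\,(|p_k(t)|+|\lambda_k|)+(1+\ell)\varepsilon_k\quad\text{a.e.}\tag{4.9}$$

*Step 4: the limit.* By (4.6), the $p_k$ and $\lambda_k$ are uniformly bounded. By (4.9), so are the $\dot p_k$. Pass to a subsequence along which $\lambda_k\to\lambda$, $z_k\to\bar z$ a.e., and $p_k$ converges uniformly to a Lipschitz arc $p$.

If $(\lambda,p(b))=0$, then (4.9) and Gronwall's inequality give $\|p_k\|_\infty\to0$, and so $\|\dot p_k\|_\infty\to0$. This contradicts (4.6). Thus $(\lambda,p(b))\ne0$.

Lemma 3.1 applied to $\omega_k$ gives (4.1).

For almost every $t$, the set $Q(t)$ of cluster points of $\{\dot p_k(t)\}$ is nonempty and compact. By Lemma 3.1 applied to $\zeta_k(t)$, it lies in the set in braces in (4.2). For $\theta\in\mathbf Q^n$ and $t_1<t_2$, Fatou's lemma gives

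$$\langle\theta,p(t_2)-p(t_1)\rangle=\lim_k\int_{t_1}^{t_2}\langle\theta,\dot p_k\rangle dt\le\int_{t_1}^{t_2}\limsup_k\langle\theta,\dot p_k\rangle dt=\int_{t_1}^{t_2}\max_{\xi\in Q(t)}\langle\theta,\xi\rangle dt.$$

Hence, for almost every $t$, we have $\langle\theta,\dot p(t)\rangle\le\max_{\xi\in Q(t)}\langle\theta,\xi\rangle$ for all rational $\theta$, and so for all $\theta$. By separation, $\dot p(t)\in\operatorname{co}Q(t)$. This proves (4.2).

Finally, fix $t$ such that $z_k(t)\to\bar z(t)$ and (4.8) holds for all $k$. Let $(\bar x(t),v,r)\in G(t)$. By (L), this point is a limit of points $(u_k(t),v_k',r_k')\in G(t)$. For these points the quadratic term in (4.8) vanishes, and the limit of (4.8) is (4.3). $\square$

## 5. Necessary Conditions in the Problem of Bolza

Write $\varphi=(\varphi_0,\dots,\varphi_m)$ and $\bar\nu:=(\varphi_0(\bar y),0,\dots,0)$, and put

$$\mathcal E:=\{(y,\nu)\mid y\in\Omega,\ \ \varphi_i(y)\le\nu_i\ (0\le i\le q),\ \ \varphi_i(y)=\nu_i\ (q<i\le m)\}.$$

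**5.1. THEOREM.** *Let $\bar x$ be a $W^{1,1}$-local minimum for (P) under (A1)–(A3). Then there are $\lambda\in\mathbf R^{m+1}$ and a Lipschitz arc $p$, with $(\lambda,p(b))\neq0$, that satisfy (1.4),*

$$(p(a),-p(b),-\lambda)\in N((\bar y,\bar\nu);\mathcal E),\tag{5.1}$$

*and, for almost every $t$,*

$$\dot p(t)\in\operatorname{co}\{\xi\mid(\xi,p(t))\in\partial(\lambda_0f(\cdot,\cdot,t)+\delta_{S(t)})(\bar x(t),\dot{\bar x}(t))\},\tag{5.2}$$

$$\dot{\bar x}(t)\ \text{ maximizes }\ \langle p(t),v\rangle-\lambda_0f(\bar x(t),v,t)\ \text{ over }v\in F(\bar x(t),t).\tag{5.3}$$

*If $f(\cdot,\cdot,t)$ is Lipschitz near $(\bar x(t),\dot{\bar x}(t))$ for almost every $t$, then (1.6) holds. If $\varphi$ is Lipschitz near $\bar y$, then (1.5) holds, as does the sharper inclusion*

$$(p(a),-p(b))\in\partial(\langle\lambda,\varphi\rangle+\delta_\Omega)(\bar y).\tag{5.4}$$

*Proof.* Intersecting $\Omega$ with a small closed ball about $\bar y$, we may assume that $\Omega$ and $E:=\mathcal E$ are closed. Let $I:=\{i\in\{1,\dots,q\}\mid\varphi_i(\bar y)<0\}$ and $\psi:=(f,0,\dots,0)$. Put

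$$K:=\{\kappa\in\mathbf R^{m+1}\mid\kappa_i\ge0\text{ for }i\in\{0,\dots,q\}\setminus I,\ \ \kappa_i=0\text{ for }i>q\},$$

$$G(t):=\{(u,v,r)\mid(u,v)\in S(t),\ r-\psi(u,v,t)\in K\}.$$

By (A1) and (A2), $G$ has closed values and a measurable graph. It satisfies (L) with $\ell=l_F+l_f(1+l_F)$: choose $v'$ by (A1) and keep $r-\psi$ unchanged. Let $\bar w$ be the process with $\bar z=(\bar x,\dot{\bar x},\psi(\bar x,\dot{\bar x},\cdot))$ and $\bar e=(\bar y,\bar\nu)$.

We check that $\bar w$ is extremal. Take $\varepsilon_k\downarrow0$. Obtain $\bar w_k$ from $\bar w$ by changing $\bar\nu_i$ from $0$ to $-\varepsilon_k$ for $i\in I$. This is a process for large $k$. Put $c_k:=c(\bar w_k)-(\varepsilon_k^2,0,\dots,0)$.

Suppose a process $w$ has $\|w-\bar w_k\|\le\varepsilon_k$ and $c(w)=c_k$. The first condition gives $\nu_i\le0$ for $i\in I$. For the other $i\ge1$, the second gives $\nu_i=-\int r_i$, which is nonpositive if $i\le q$ and zero if $i>q$. Thus $x_w$ is feasible. Its running cost is integrable by (A2), and

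$$J[x_w]\le\nu_0+\int_a^br_0\,dt=J[\bar x]-\varepsilon_k^2.$$

For large $k$ this contradicts local optimality. So Theorem 4.2 applies.

Inclusion (4.1) is (5.1). Taking $r=\psi(\bar x(t),v,t)$ in (4.3) gives (5.3). Taking $v=\dot{\bar x}(t)$ and $r=\bar r(t)+\kappa$ gives $\langle\lambda,\kappa\rangle\ge0$ for all $\kappa\in K$, which is (1.4). Lemma 3.2 turns (4.2) into (5.2). For Lipschitz $\varphi$, the same lemma with the cone $\mathbf R_+^{q+1}\times\{0\}$ turns (5.1) into (5.4). Under the stated Lipschitz assumptions, the sum rule gives (1.6) and (1.5). $\square$

**5.2. COROLLARY** ([14, Theorem 6.1]). *In the setting recalled in Section 2, with $f(\cdot,\cdot,t)$ Lipschitz near $(\bar x(t),\dot{\bar x}(t))$ for almost every $t$, an intermediate relaxed local minimum $\bar x$ satisfies (1.4)–(1.6) with $(\lambda,p)\ne0$.*

*Proof.* Combine Proposition 2.2 and Theorem 5.1. $\square$

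**5.3. Remark.** Lipschitz continuity of $f$ on a full neighborhood is part of the intended meaning of hypothesis (H4′) in [14], whose proof uses it through Proposition 4.3 and Theorem 5.2 there. It cannot be dropped from (1.6). For $F\equiv\{0\}$ and $f=-\sqrt{|v|}$, the function $f$ is Lipschitz on $D(t)$, but $\partial f(x,0)$ is empty. Inclusion (5.2) holds even when $f$ is Lipschitz only on $D(t)$.

**5.4. Remark.** Every strong local minimum is a $W^{1,1}$-local minimum. So Theorem 5.1 with $f=0$ provides the multipliers of [14, Theorem 7.1], including (1.4), for semicontinuous endpoint data. That theorem also asserts relations among the endpoint conditions, which we now check.

(a) Inclusion (5.1) alone implies $\lambda_i\ge0$ for $i\le q$. This follows from Lemma 3.1, because $\nu_i$ can be increased without leaving $\mathcal E$. If $i\in I$ and $\varphi_i$ is continuous at $\bar y$, then $\nu_i$ can also be decreased near $(\bar y,\bar\nu)$, so $\lambda_i=0$.

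(b) The last implication is stated in [14] without continuity, and then it can fail. Take $q=m=1$, $\Omega=\mathbf R^{2n}$, $\varphi_0=0$, and $\varphi_1=0$ except that $\varphi_1(\bar y)=-1$. Then $p=0$, $\lambda=(0,1)$ satisfies (5.1) but not (1.4). Theorem 5.1 shows that multipliers satisfying both can still always be chosen.

(c) For Lipschitz $\varphi$, (5.1) is equivalent to (1.4) together with (5.4). One direction is (a) and Lemma 3.2. For the other, let $h:=\langle\lambda,\varphi\rangle+\delta_\Omega$. Take $0$-normals $(\xi_k,-\beta_k)\to(p(a),-p(b),-1)$ to $\operatorname{epi}h$ at points tending to $(\bar y,h(\bar y))$. Once $\beta_k>0$, these points have the form $(y_k,h(y_k))$. By (1.4), the linear map $(y,\nu)\mapsto(y,\langle\lambda,\nu\rangle)$ sends $\mathcal E$ into $\operatorname{epi}h$. It sends $(y_k,\varphi(y_k)+\bar\nu-\varphi(\bar y))\in\mathcal E$ to $(y_k,h(y_k))$. So $(\xi_k,-\beta_k\lambda)$ is a $0$-normal to $\mathcal E$ at the former point, and (5.1) follows in the limit.

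## 6. Boundary Trajectories

Theorem 4.2 also gives [14, Theorem 7.3]. Let $\Omega_0\subset\mathbf R^n$ be closed, and let $\mathcal R$ be the set of endpoints $x(b)$ of the trajectories of (1.2) with $x(a)\in\Omega_0$.

**6.1. THEOREM.** *Let $\bar x$ be such a trajectory, and assume (A1). Let $g:\mathbf R^n\to\mathbf R^d$ be Lipschitz near $\bar x(b)$, and suppose that $g(\bar x(b))$ is a boundary point of $g(\mathcal R)$. Then there are a unit vector $\lambda$ and a Lipschitz arc $p$ satisfying (1.6) with $f=0$ and*

$$p(a)\in N(\bar x(a);\Omega_0),\qquad-p(b)\in\partial\langle\lambda,g\rangle(\bar x(b)).\tag{6.1}$$

*Proof.* Let $V$ be a closed ball about $\bar x(b)$ on which $g$ is Lipschitz. Take

$$G(t):=S(t)\times\{0\},\qquad E:=\{(y_0,y_1,g(y_1))\mid y_0\in\Omega_0,\ y_1\in V\}.$$

Every process has $c(w)\in g(\mathcal R)$. Choose $c_k\to g(\bar x(b))$ outside $g(\mathcal R)$. The process $\bar w$ determined by $\bar x$ is then extremal, with $\bar w_k=\bar w$ and $\varepsilon_k=|c_k-g(\bar x(b))|^{1/2}$. Theorem 4.2, Lemma 3.2 with $K=\{0\}$, and the sum rule give (1.6) and (6.1). If $\lambda=0$, then (6.1) gives $p(b)=0$, which Theorem 4.2 excludes. Divide $(\lambda,p)$ by $|\lambda|$. $\square$
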